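# A Short Proof of Partial Optimality Conditions for the Preordering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preordering is the task of choosing a reflexive, transitive relation on a finite set so that the related pairs have maximum total value. Stein, Irmai and Andres (2026) give a cut, a join and a fixation condition, each of which determines the label of a pair in some optimal preorder. To prove and apply these conditions, they analyze several maps on preorders case by case. We show that all these maps are instances of one map that moves a preorder toward a reference preorder. A short calculation with products of relations then replaces the case analyses, and the cut and join conditions become one statement. We obtain all three conditions at full strength, with some hypotheses removed.

## 1 Introduction

Relations that are both reflexive and transitive are called *preorders*. In the preordering problem, every ordered pair of elements of a finite set carries a real value, and one seeks a preorder whose pairs have the largest total value. The feasible solutions include all equivalence relations and all partial orders. The problem is NP-hard (Wakabayashi, 1998), also when every value is $-1$ or $1$ (Weller et al., 2012).

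The main result of Stein, Irmai and Andres (2026), cited below as SIA, consists of three sufficient conditions for a pair to have a given label in an optimal preorder. We prove these as Thms. 1–3, numbered as in SIA, without using any result of that article.

The proof rests on one observation. Fix a *reference preorder* $w$. From a given preorder, delete all pairs outside $w$, insert some pairs of $w$, and take the transitive closure. As $w$ is transitive, the result stays inside $w$, so the pairs that can change can be read off from $w$ (Lemma 1). For a single pair $ij$, this yields one condition (Prop. 1). A reference that omits $ij$ turns it into the cut condition, and a reference that contains $ij$ turns it into the join condition. The same lemma supplies the maps and the boundary bounds for the fixation condition.

Sec. 6 sets out which steps become simpler and which step does not. App. A contains the proofs.

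### 1.1 Problem statement

Throughout, $V$ is finite and non-empty, $P_V := \{pq \in V^2 \mid p \neq q\}$, and $c \in \mathbb{R}^{P_V}$ is extended by $c_{pp} := 0$. Put $c_e^+ := \max\{c_e,0\}$ and $c_e^- := \max\{-c_e,0\}$. For $E \subseteq V^2$, write $c(E) := \sum_{e \in E} c_e$, and likewise $c^+(E)$ and $c^-(E)$. We identify a relation $x \subseteq V^2$ with its characteristic function, so $x_{pq} = 1$ means $pq \in x$.

**Definition 1** (Wakabayashi, 1998). Let $X_V$ be the set of preorders on $V$. The *preordering problem* is $\max\{c(x) \mid x \in X_V\}$.

## 2 Related Work

The three conditions, and the particular maps behind them, are due to SIA. We know of no proofs other than theirs. Their fixation condition extends one by Böcker et al. (2009). Edge and subgraph criteria of a similar form are proved for multicuts by Lange et al. (2019), who also compose cut and join maps.

Like these authors, we argue by improving maps (Shekhovtsov, 2013, 2014). Moving a solution toward a fixed test labeling is an established way of obtaining such maps for graphical models (see Swoboda et al., 2016). The reference preorder plays the part of that labeling.

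The facts about relations that we use are standard. Irmai et al. (2026, Secs. 3 and 4.3) describe preorders as complements of unions of dicuts and use the formula for inserting one pair into a preorder. The transitivity calculation in Lemma 1 is an instance of the rule $(s \cup y)^* = s^*(ys^*)^*$ of regular algebra (Conway, 1971). For this style of reasoning about graphs, see Backhouse et al. (2022). Our contribution is the common form of the maps and the proof that results from it.

## 3 Constraints

Labels fixed earlier are recorded in a partial function $\hat x$ from $P_V$ to $\{0,1\}$. Let $E_0 := \hat x^{-1}(0)$ and $E_1 := \hat x^{-1}(1)$.

**Definition 2** (SIA). A *completion* is an element of
$$X_V[\hat x] := \{x \in X_V \mid E_1 \subseteq x,\ x \cap E_0 = \emptyset\}.$$
A *solution* is a completion of maximum value. A map is *true to* $\hat x$ if it sends completions to completions.

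We assume only that a completion exists. SIA also require $\hat x$ to be maximally specific, that is, to contain every label it implies. This is not needed below.

## 4 Improving Maps

Suppose we want a solution in which the pair $ij$ has the label $b$. It suffices to turn any solution $x$ with $x_{ij} \neq b$ into a completion $x'$ with $x'_{ij} = b$ and $c(x') \geq c(x)$. We define one map for this purpose.

The *product* of relations $s, t \subseteq V^2$ is
$$st := \{pq \mid \exists r \in V \colon pr \in s,\ rq \in t\}.$$
It is associative and distributes over unions. Every preorder $s$ satisfies $ss = s$, and an intersection of preorders is a preorder.

For $U \subseteq V$, the *dicut* $\delta(U, V\setminus U) := U \times (V \setminus U)$ consists of the pairs that leave $U$. Its complement $\{pq \mid p \in U \Rightarrow q \in U\}$ is a preorder, because implication is reflexive and transitive. Let $\delta(U) := \delta(U, V\setminus U) \cup \delta(V\setminus U, U)$.

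**Definition 3.** Let $w \in X_V$, and let $F = I \times J$ with $I, J \subseteq V$. For $x \in X_V$, define
$$\sigma_{w,F}(x) := s \cup sys, \qquad \text{where } s := x \cap w \text{ and } y := F \cap w.$$
With $\hat w := w \setminus E_0$, define also
$$P_{01} := (\hat w y \hat w) \setminus E_1, \qquad P_{10} := V^2 \setminus (w \cup E_0).$$

**Lemma 1.** *For every completion $x$, the relation $x' := \sigma_{w,F}(x)$ has the following properties.*

(a) *It is a preorder that agrees with $w$ on $F$.*

(b) *$x' \setminus x \subseteq P_{01}$ and $x \setminus x' \subseteq P_{10}$.*

(c) *It is a completion if $P_{01} \cap E_0 = P_{10} \cap E_1 = \emptyset$.*

(d) *$c(x') - c(x) \geq c^+(x' \setminus x) + c^-(x \setminus x') - c^-(P_{01}) - c^+(P_{10})$.*

## 5 Partial Optimality Conditions

When $F$ is a single pair, every reference preorder gives a condition for fixing that pair to its label in the reference.

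**Proposition 1.** *Let $w \in X_V$, $ij \in P_V$, $F := \{ij\}$ and $b := w_{ij}$. Suppose that $\sigma_{w,F}(x)$ is a completion for every completion $x$ with $x_{ij} \neq b$, and that*
$$b\,c_{ij}^+ + (1-b)\,c_{ij}^- \;\geq\; c^-(P_{01}) + c^+(P_{10}). \tag{1}$$
*Then some solution $x^*$ has $x^*_{ij} = b$.*

### 5.1 Cut Condition

As the first reference, take the complement of one dicut.

**Theorem 1.** *Let $U \subseteq V$ and $ij \in \delta(U, V\setminus U)$. Suppose that $\delta(U, V\setminus U) \cap E_1 = \emptyset$ and*
$$c_{ij}^- \;\geq\; c^+\big(\delta(U, V\setminus U) \setminus E_0\big). \tag{2}$$
*Then some solution $x^*$ has $x^*_{ij} = 0$.*

### 5.2 Join Condition

As the second reference, take the complement of two dicuts. Let $ij \in P_V$ and $U, U' \subseteq V$ with $i \in U$ and $j \in U'$. Define
$$\begin{aligned}
D &:= \delta(V\setminus U, U) \cup \delta(U', V\setminus U'),\\
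\gamma(x) &:= (x \setminus D) \cup \{pq \mid pi, jq \in x \setminus D\},\\
P'_{01} &:= \{pq \in U \times U' \mid pi, jq \notin E_0\} \setminus E_1,\\
P'_{10} &:= D \setminus E_0.
\end{aligned}$$

**Theorem 2.** *Suppose that $\gamma(x)$ is a completion for every completion $x$ with $x_{ij} = 0$, and that*
$$c_{ij}^+ \;\geq\; c^-(P'_{01}) + c^+(P'_{10}). \tag{3}$$
*Then some solution $x^*$ has $x^*_{ij} = 1$. The hypothesis on $\gamma$ holds whenever $P'_{01} \cap E_0 = P'_{10} \cap E_1 = \emptyset$.*

SIA require $U$ and $U'$ to be disjoint. In that case, with $U'' := V \setminus (U \cup U')$,
$$D = (U'' \times U) \cup (U' \times U) \cup (U' \times U'').$$
Thus $\gamma$, $P'_{01}$ and $P'_{10}$ coincide with theirs, and the hypothesis on $\gamma$ is exactly their hypothesis that $\gamma^{ij|1}$ is true to $\hat x$. Allowing the sets to overlap makes the theorem strictly more general.

**Example 1.** Let $|V| = 3$, let $c_e = 1$ for all $e \in P_V$, and let $E_0 = E_1 = \emptyset$. If $U$ and $U'$ are disjoint, two pairs enter $U$, so (3) fails. For $U = U' = V$, the right-hand side of (3) is $0$, and Thm. 2 applies to every pair.

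### 5.3 Fixation Conditions

Let $U \subseteq V$, $\hat x' := \hat x|_{P_U}$ and $y \in X_U[\hat x']$.

**Theorem 3.** *Let $ij \in P_U$ and $b := y_{ij}$. Let $\tau \colon X_V[\hat x] \to X_V[\hat x]$ be such that each $\tau(x)$ agrees with $y$ on $U^2$ and with $x$ on $(V \setminus U)^2$. Suppose that*
$$\begin{aligned}
\mathrm{lb} &\leq c(y),\\
\mathrm{ub} &\geq c(z) && \text{for all } z \in X_U[\hat x'] \text{ with } z_{ij} \neq b,\\
\mathrm{ub}' &\geq c(x \cap \delta(U)) - c(\tau(x) \cap \delta(U)) && \text{for all } x \in X_V[\hat x] \text{ with } x_{ij} \neq b.
\end{aligned}$$
*If $\mathrm{lb} - \mathrm{ub} \geq \mathrm{ub}'$, then some solution $x^*$ has $x^*_{ij} = b$.*

The statement of SIA is the case in which $y$ has maximum value subject to $y_{ij} = b$. The assumption $ij \in P_U$ is implicit there, since $y_{ij}$ must be defined.

Applying Thm. 3 requires a map $\tau$ and a bound $\mathrm{ub}'$. Choose the boundary pairs that may remain related:
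$$B \in \{\delta(V\setminus U, U),\ \delta(U, V\setminus U),\ \emptyset\}.$$
For $E \subseteq B$, put $\langle E \rangle := Ey \cup yE$, so that $E \subseteq \langle E \rangle \subseteq B$. Define
$$\begin{aligned}
\tau_B(x) &:= y \cup \langle x \cap B \rangle \cup \big(x \cap (V \setminus U)^2\big),\\
Q_{01} &:= \langle B \setminus E_0 \rangle \setminus E_1,\\
Q_{10} &:= \delta(U) \setminus (B \cup E_0).
\end{aligned}$$
The three choices of $B$ give, in order, the three maps in Sec. 6.4 of SIA. (We read the symbol $\lor$ in the third line of their second map as $\land$.) The sets $Q_{01}$ and $Q_{10}$ are the sets $P'_{01}$ and $P'_{10}$ of their Lemma 7.

**Corollary 1.** *For every completion $x$, the relation $\tau_B(x)$ is a preorder, and*
$$c(x \cap \delta(U)) - c(\tau_B(x) \cap \delta(U)) \;\leq\; c^-(Q_{01}) + c^+(Q_{10}). \tag{4}$$
*If $Q_{01} \cap E_0 = Q_{10} \cap E_1 = \emptyset$, then $\tau_B$ is true to $\hat x$.*

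The corollary remains valid when $Q_{01}$ is replaced by its superset $B \setminus E_1$, which does not depend on $y$. It therefore contains Cors. 6–8 of SIA.

## 6 Comparison of Proofs

Table 1 matches the steps of the two proofs.

**Table 1:** Steps in SIA and their replacements.

| Step | SIA | Here |
|---|---|---|
| Images are transitive | Lemma 1 (two cases) and Lemma 2 (four cases); not spelled out for the maps $\tau$ | The inclusion $ysy \subseteq y$ |
| Pairs that can change | Lemma 5 (nine blocks of pairs, in four parts) and Lemma 7 (three maps, two directions each) | The inclusion $s \subseteq \hat w$ |
| Constraints are kept | Lemmas 3 and 4 | Lemma 1(c) |
| Change in value | Separate estimates for Thms. 1 and 2 and Cors. 7 and 8 | Lemma 1(d) |

The saving is largest for the join condition, whose proof in SIA depends on their Lemmas 1, 2 and 5.

One step is not simplified. Once $\tau$ and the three bounds are given, Thm. 3 follows by adding three inequalities, and we add them as SIA do. For the fixation condition, the simplification lies in the analysis of the maps $\tau$ and the bound $\mathrm{ub}'$.

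## 7 Conclusion

The maps behind the cut, join and fixation conditions all have the form $x \mapsto s \cup sys$, for suitable $w$ and $F$. Analyzing this form once removes the case distinctions and makes the cut and join conditions two instances of one inequality. It also shows that the constraints need not be maximally specific and that the two sets in the join condition may overlap. We have not examined whether other references fix more variables in practice.

## A Proofs

### Proof of Lemma 1

(a) The relation $s = x \cap w$ is a preorder. The product $ysy$ lies in $w$ because $w$ is transitive, and in $I \times J$ because its first and last factors do. Hence $ysy \subseteq y$, and
$$x'x' = s \cup sys \cup s(ysy)s \subseteq x'.$$
Thus $x'$ is transitive. It is reflexive because it contains $s$. Finally, $y \subseteq x' \subseteq w$ gives $x' \cap F = w \cap F$.

(b) Since $x$ avoids $E_0$, we have $s \subseteq \hat w$. Since $x$ contains $s$ and $E_1$, it follows that $x' \setminus x \subseteq (sys) \setminus E_1 \subseteq P_{01}$. Moreover, $x \setminus x' \subseteq x \setminus s = x \setminus w \subseteq P_{10}$.

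(c) By (b), $x'$ gains no pair of $E_0$ and loses no pair of $E_1$.

(d) Substitute $c = c^+ - c^-$ on the right of $c(x') - c(x) = c(x' \setminus x) - c(x \setminus x')$, and apply (b). ∎

### Proof of Proposition 1

Let $x$ be a solution. We may assume $x_{ij} \neq b$. Then $x' := \sigma_{w,F}(x)$ is a completion, and $x'_{ij} = b$ by Lemma 1(a). The pair $ij$ lies in $x' \setminus x$ if $b = 1$, and in $x \setminus x'$ if $b = 0$. Hence $c^+(x' \setminus x) + c^-(x \setminus x')$ is at least the left-hand side of (1). By Lemma 1(d), $c(x') \geq c(x)$. ∎

### Proof of Theorem 1

Take $w := V^2 \setminus \delta(U, V\setminus U)$ and $F := \{ij\}$. Then $w_{ij} = 0$, so $y = P_{01} = \emptyset$, and $P_{10} = \delta(U, V\setminus U) \setminus E_0$. By Lemma 1(c), $\sigma_{w,F}$ is true to $\hat x$. Inequality (1) is (2), so Prop. 1 applies. ∎

### Proof of Theorem 2

Take $F := \{ij\}$ and the preorder $w := V^2 \setminus D$, which consists of the pairs that neither enter $U$ nor leave $U'$. As $i \in U$ and $j \in U'$, we have $ij \in w$. Hence $y = \{ij\}$, $\sigma_{w,F} = \gamma$ and $P_{10} = P'_{10}$.

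If $pq \in \hat w y \hat w$, then $pi, jq \in w \setminus E_0$. Since $pi$ does not enter $U$ and $jq$ does not leave $U'$, we get $p \in U$ and $q \in U'$. Thus $P_{01} \subseteq P'_{01}$. So (3) implies (1), and Prop. 1 applies. The last assertion follows from Lemma 1(c). ∎

### Proof of Theorem 3

Let $x$ be a solution. We may assume $x_{ij} \neq b$. Then $\tau(x)$ is a completion with $\tau(x)_{ij} = b$. Since $x \cap U^2 \in X_U[\hat x']$ and the pairs in $(V \setminus U)^2$ are unchanged,
$$c(\tau(x)) - c(x) = c(y) - c(x \cap U^2) + c(\tau(x) \cap \delta(U)) - c(x \cap \delta(U)) \geq \mathrm{lb} - \mathrm{ub} - \mathrm{ub}' \geq 0.$$
Hence $\tau(x)$ is a solution. ∎

### Proof of Corollary 1

Take $F := U^2$ and $w := y \cup B \cup (V \setminus U)^2$. This is a preorder, being the disjoint union or an ordinal sum of the preorders $y$ and $(V \setminus U)^2$. Also, $F \cap w = y$.

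For any reflexive $t \subseteq w$, we have $ty = y \cup (t \cap B)y$ and $yt = y \cup y(t \cap B)$. Moreover, $ByB = \emptyset$, because $B$ crosses the boundary of $U$ in at most one direction. Therefore
$$tyt = y \cup \langle t \cap B \rangle.$$
For $t = x \cap w$, this shows $\sigma_{w,F}(x) = \tau_B(x)$, which is thus a preorder by Lemma 1(a). For $t = \hat w$, it shows $P_{01} = (y \setminus E_1) \cup Q_{01}$. By definition, $P_{10} = (U^2 \setminus (y \cup E_0)) \cup Q_{10}$.

To obtain (4), apply Lemma 1(d) with all values outside $\delta(U)$ set to zero, and drop the first two terms on the right, which are non-negative. Finally, $y \in X_U[\hat x']$ implies that $y$ avoids $E_0$ and that $U^2 \setminus y$ avoids $E_1$. The assertion on trueness thus follows from Lemma 1(c). ∎
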